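\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\yaug}{y^{\mathrm{aug}}}

\title{On the Exact Effect of a Label-Invariant Transformation\\ in Ridge Regression: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation can help a linear model by revealing a direction that the training data do not span. The main theorem of Wu, Zhang, Valiant and R\'e (2020) quantifies this effect for the ridge estimator. In this work, we replace their matrix perturbation argument by the expansion of a single square, which gives the change in estimation error exactly. The identity shows that the theorem is false as printed, so we prove a corrected form under the original hypotheses. First, the new direction reduces the error at precisely the rate that they state. Second, their normalization raises the total penalty from $n\lambda$ to $(n+1)\lambda$, at a cost that their bounds omit. If the total penalty is held fixed, their two-sided asymptotic estimate holds with no remainder. If it grows, we prove their upper bound and determine exactly when their asymptotic lower bound holds. Finally, we correct the coefficient in their finite-sample bound, and show by counterexamples that both corrections are necessary.
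\end{abstract}

\section{Introduction}

Data augmentation creates new training examples by transforming existing ones, for instance by flipping or rotating an image. Its benefit has been explained through kernels \citep{Dao19} and through averaging over a group \citep{Chen20}. \citet{Wu20} gave another explanation for over-parametrized linear regression: a transformed example can point outside the span of the training data. Their main theorem (in Section 3.1 of their paper) makes this precise, and it underlies their results on sampling and composing transformations.

The model has $n$ samples $X\in\R^{n\times p}$ with $p>n$ and labels $Y=X\beta+\varepsilon$. One transforms a sample, keeps the component $z$ orthogonal to the rows of $X$, and adds $z$ to the training set with an inferred label. The theorem asserts that the error of the ridge estimator with parameter $\lambda$ then drops by about $2\inner{z}{\beta}^2/(\lambda n)$. The original proof treats bias and variance separately. It combines the Sherman--Morrison formula, a spectral perturbation and a trace comparison of squared inverses, and it has to track the correlation between the new label and the old noise.

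Our first observation is that \emph{at a fixed total penalty, the new sample moves the estimator only along $z$}. The old estimator is orthogonal to $z$, so it cancels from the change in error before any expectation is taken. Only the mean and the variance of the new label remain. This gives an exact formula in a few lines, with none of the tools above (see Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).

Our second observation is that \emph{the printed theorem needs two corrections}. The growth of the total penalty from $n\lambda$ to $(n+1)\lambda$ can cost more than the new sample gains, and one coefficient of the finite-sample bound is too large (see Proposition~\ref{prop:false}). We therefore cannot prove the printed statement word for word. We prove an identity under the same hypotheses and derive from it the conclusions in Table~\ref{tab:summary}.

\begin{table}[ht]
\centering\small
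\begin{tabular}{lll}
\toprule
Claim of \citet{Wu20} & Growing penalty $(n+1)\lambda$ & Fixed penalty $n\lambda$\\
\midrule
Finite-sample lower bound & False; replaced by an identity & False; replaced by an identity\\
Asymptotic upper bound & Proved, with explicit remainder & Proved, with no remainder\\
Asymptotic lower bound & Holds if and only if \eqref{eq:iff} holds & Proved\\
\bottomrule
\end{tabular}
\caption{The three claims of the original theorem, which uses the growing penalty.}
\label{tab:summary}
\end{table}

\paragraph{Notations.} We write $P_X$ for the orthogonal projection onto the row space of $X\neq0$, and $P_X^\perp=I-P_X$. The smallest nonzero singular value of $X$ is $\mu_{\min}(X)$, and $\dagger$ denotes the pseudoinverse. Asymptotic statements refer to a sequence of instances with $n\to\infty$ and $\lambda\in(0,1)$ fixed.

\section{Preliminaries}\label{sec:prelim}

Let $X$ have rows $x_1^\top,\dots,x_n^\top$, and let $\gamma\ge\max_k\norm{x_k}$. The labels are $Y=X\beta+\varepsilon$, where $\E\varepsilon=0$ and $\E\varepsilon\varepsilon^\top=\sigma^2I$. The error of an estimator $w$ is $e(w)=\E\norm{w-\beta}^2$.

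\begin{definition}[Label-invariance; \citealp{Wu20}]
A matrix $F\in\R^{p\times p}$ is label-invariant if $\inner{Fx_k}{\beta}=\inner{x_k}{\beta}$ for all $k$.
\end{definition}

Fix such an $F$ and a training sample $(x,y)$. The augmented sample $(z,\yaug)$ and a noise factor $\kappa$ are defined by\footnote{Wu et al.\ write the subtracted term as a diagonal matrix times $Y$. Since a label is a scalar, we read it as the inner product, which is the inferred label of $P_XFx$. The term is zero in our explicit counterexamples, so they do not depend on this reading.}
\[
z=P_X^\perp Fx,\qquad
\yaug=y-\inner{(X^\top)^\dagger Fx}{Y},\qquad
\kappa=1+\frac{\norm{P_XFx}^2}{\mu_{\min}(X)^2}.
\]
For a \emph{total penalty} $t>0$, the ridge estimators before and after augmentation are
\[
\hat\beta_t=(X^\top X+tI)^{-1}X^\top Y,\qquad
\hat\beta^F_t=(X^\top X+zz^\top+tI)^{-1}(X^\top Y+\yaug z).
\]
The baseline is $\hat\beta=\hat\beta_{n\lambda}$, and we study the improvement
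\[
\Delta_t=e(\hat\beta)-e(\hat\beta^F_t).
\]
Wu et al.\ use the \emph{growing penalty} $t=(n+1)\lambda$ in their main theorem. They use the \emph{fixed penalty} $t=n\lambda$ in their separate result on mixup.

\paragraph{The printed statement.} For $t=(n+1)\lambda$, their main theorem asserts that
\begin{equation}\label{eq:P1}
\Delta_t\ \ge\ \frac{2\lambda(n+1)-(1-2\lambda)\norm{z}^2}{\lambda^2(n+1+\norm{z}^2)^2}\,\inner{z}{\beta}^2-\frac{2\kappa\sigma^2\norm{z}^2}{\lambda^2(n+1)^2}.
\end{equation}
It further asserts that the conditions
\begin{equation}\label{eq:H}
\norm{z}^2=o(n),\qquad \kappa\sigma^2\norm{z}^2\log n\le\lambda n\inner{z}{\beta}^2
\end{equation}
imply
\begin{equation}\label{eq:P2}
0\ \le\ \Delta_t-(2+o(1))\frac{\inner{z}{\beta}^2}{\lambda n}\ \le\ \frac{\mathrm{poly}(\gamma/\lambda)}{n^2}.
\end{equation}
We take the meaning of $\gamma$ from their mixup theorem. As in their proof, the coefficients of the polynomial may depend on $\sigma$.

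\section{Analyzing the Effect of One Augmented Sample}\label{sec:analysis}

What changes when we pass from $\hat\beta$ to $\hat\beta^F_t$? The penalty moves from $n\lambda$ to $t$, and a sample is added. We make these changes one at a time. The first has the \emph{shrinkage cost}
\[
D_t=e(\hat\beta_t)-e(\hat\beta),
\]
which does not depend on $F$ and is zero for the fixed penalty. The second has the gain $e(\hat\beta_t)-e(\hat\beta_t^F)=\Delta_t+D_t$.

\subsection{The New Direction}

\paragraph{Example.} Take $n=1$, $\lambda=1/2$, $\sigma=0$, $x=(\sqrt2,0)$ and $\beta=(1,1)$, and let $F$ exchange the two coordinates. Then $z=(0,\sqrt2)$ and $\hat\beta=(4/5,0)$. With the fixed penalty, the augmented estimator is $(4/5,4/5)$, so only the coordinate along $z$ moves. With the growing penalty it is $(2/3,2/3)$, so the first coordinate also gets worse.

The general result is as follows.

\begin{theorem}\label{thm:main}
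In the setting of Section~\ref{sec:prelim}, let $\tau^2$ be the variance of $\yaug$. For every $t>0$,
\begin{align}
\Delta_t+D_t
&=\frac{(2t+\norm{z}^2)\inner{z}{\beta}^2-\tau^2\norm{z}^2}{(t+\norm{z}^2)^2}\label{eq:exact}\\
&\ge\frac{2t+\norm{z}^2}{(t+\norm{z}^2)^2}\,\inner{z}{\beta}^2-\frac{2\kappa\sigma^2\norm{z}^2}{t^2}.\label{eq:lower}
\end{align}
If \eqref{eq:H} holds and $t\in\{n\lambda,(n+1)\lambda\}$, then
\begin{equation}\label{eq:rate}
\Delta_t+D_t=(2+o(1))\frac{\inner{z}{\beta}^2}{\lambda n}.
\end{equation}
\end{theorem}

At $t=(n+1)\lambda$, inequality \eqref{eq:lower} is the corrected form of \eqref{eq:P1}. It has the same noise term, and it is an equality when $\sigma=0$. The proof checks that $\hat\beta^F_t=\hat\beta_t+\yaug z/(t+\norm{z}^2)$ and expands the squared error. It is given in full in Appendix~\ref{app:main}.

\paragraph{Connection to choosing transformations.} The cost $D_t$ cancels when two transformations are compared. Hence, under \eqref{eq:H}, they are ranked to first order by $\inner{z}{\beta}^2$ with either penalty. This ranking motivates the sampling scheme of Wu et al., and the corrections leave it intact.

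\subsection{The Growing Penalty}

To compare Theorem~\ref{thm:main} with the printed statement, it remains to bound the shrinkage cost.

\begin{proposition}\label{prop:cost}
For $t=(n+1)\lambda$,
\[
-\frac{2\sigma^2\gamma^2}{\lambda^2n^2}\ \le\ D_t\ \le\ \frac{2}{\lambda n}\cdot\frac{\norm{X\beta}^2}{n}.
\]
\end{proposition}

The upper bound has the form of the gain \eqref{eq:rate}, with the average squared signal of the old samples in place of $\inner{z}{\beta}^2$. We can now recover the original claims.

\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] For $t=n\lambda$, condition \eqref{eq:H} implies \eqref{eq:P2}, with the polynomial equal to zero.
\item[(ii)] For $t=(n+1)\lambda$, condition \eqref{eq:H} implies the upper bound in \eqref{eq:P2}, with the polynomial $2\sigma^2(\gamma/\lambda)^2$. Under \eqref{eq:H}, both bounds in \eqref{eq:P2} hold if and only if
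\begin{equation}\label{eq:iff}
\max(D_t,0)=o\big(\inner{z}{\beta}^2/n\big).
\end{equation}
A sufficient condition for \eqref{eq:iff} is $\norm{X\beta}^2/n=o(\inner{z}{\beta}^2)$.
\item[(iii)] The entire printed statement holds if $\hat\beta^F_t$ is replaced by $\hat\beta+\eta_0\yaug z$, where $\eta_0=1/\big(\lambda(n+1+\norm{z}^2)\big)$.
\end{enumerate}
\end{corollary}

Part (iii) explains the printed constants. They describe one gradient step from $\hat\beta$, of size $\eta_0$, on the loss $\frac12(\inner{z}{w}-\yaug)^2$ of the new sample. Both results are proved in Appendix~\ref{app:cost}.

\section{Testing the Printed Bounds}\label{sec:false}

We show that neither correction can be dropped.

\begin{proposition}\label{prop:false}
Fix $\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] For every fixed $\sigma\ge0$, there are instances with $p=n+2$, $\gamma=\sqrt2$, $\norm{\beta}$ independent of $n$, and $\mu_{\min}(X)=\kappa=\norm{z}=\inner{z}{\beta}=1$, such that
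\[
\Delta_{(n+1)\lambda}=-\frac{2}{\lambda n}+O(n^{-2}).
\]
For large $n$ they satisfy \eqref{eq:H}, and they violate both \eqref{eq:P1} and the lower bound in \eqref{eq:P2}.
\item[(ii)] If $\sigma=0$, $\inner{z}{\beta}\ne0$ and $\lambda<(1-\lambda)\norm{z}^2\le\lambda(n+1)$, then \eqref{eq:P1} fails for both $t=n\lambda$ and $t=(n+1)\lambda$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:false}. The example of Section~\ref{sec:analysis} is a case of (ii) that can be checked by hand. There the right side of \eqref{eq:P1} equals $1$, whereas $\Delta_{n\lambda}=24/25$ and $\Delta_{(n+1)\lambda}=184/225$.

\paragraph{Source of the discrepancies.} Both arise in the bias calculation in Appendix A.1 of \citet{Wu20}. First, the matrix $(X^\top X/n+\lambda I)^{-1}-(X^\top X/(n+1)+\lambda I)^{-1}$ is negative semidefinite, but its contribution is discarded as though it were positive. This loses the shrinkage cost. Second, the Sherman--Morrison denominator $1+\norm{z}^2/(\lambda(n+1))$ ends up as $1+\norm{z}^2/(n+1)$. This puts $\eta_0$ in place of the true step size $1/(t+\norm{z}^2)$.

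\section{Related Work}

\paragraph{Augmentation in linear models.} The model, the projected sample, the noise bound in terms of $\kappa$ and the rate $2\inner{z}{\beta}^2/(\lambda n)$ are due to \citet{Wu20}. We know of no other proof of their theorem and no earlier correction to it. Their revised paper does note, crediting Kai Zhong, that their mixup theorem requires the fixed penalty. Proposition~\ref{prop:false}(i) shows that the same issue affects label-invariant transformations.

The closest arguments to ours concern the noiseless minimum norm estimator. \citet[Theorem 1]{Rag20} compute its change in error exactly by an orthogonal decomposition, and \citet[Appendix A.4]{Wu20} observe that its bias drops by $\inner{z}{\beta}^2/\norm{z}^2$. The latter is the limit of \eqref{eq:exact} as $t\to0$ with $\sigma=0$. We carry this use of orthogonality over to a positive penalty and to a label correlated with the training noise. Later studies of augmentation in regression address other questions, such as limiting distributions \citep{Huang22}, implicit spectral regularization \citep{Lin22} and random features \citep{Mor26}.

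\paragraph{Ridge regression.} Our formula for $\hat\beta_t^F$ is the orthogonal case of the classical update for least squares \citep{Plackett50}. The error formula behind Proposition~\ref{prop:cost}, and its derivative, go back to \citet{HK70}. We derive both below. \citet{Nak20} show that for isotropic Gaussian designs the optimal total penalty does not depend on $n$, which is another reason to hold it fixed.

\section{Conclusions and Future Work}

We computed the effect of a projected label-invariant sample on the ridge estimator by separating the new sample from the change of penalty. The resulting identity confirms the rate of Wu et al.\ as the gain from the new direction, and it corrects their bounds on the total change in error. Our argument needs $z$ to be orthogonal to the training data. It would be interesting to find an equally simple criterion for when the unprojected sample $Fx$ helps.

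\appendix

\paragraph{Organization of the Appendix.} Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:analysis}, and Appendix~\ref{app:false} verifies the counterexamples. Throughout, $s=\norm{z}^2$ and $b=\inner{z}{\beta}$.

\section{Supplementary Materials for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By the definition of $z$ and the normal equation $t\hat\beta_t=X^\top(Y-X\hat\beta_t)$,
\begin{equation}\label{eq:orth}
Xz=0\qquad\text{and}\qquad\inner{z}{\hat\beta_t}=0.
\end{equation}
We first compute the gain from a step of any size along $z$.

\begin{lemma}\label{lem:step}
We have $\tau^2\le2\kappa\sigma^2$, and for all $t>0$ and $\eta\in\R$,
\[
e(\hat\beta_t)-e(\hat\beta_t+\eta\yaug z)=g(\eta),\qquad\text{where } g(\eta)=\eta(2-\eta s)b^2-\eta^2\tau^2s.
\]
If \eqref{eq:H} holds and $\eta\lambda n\to1$, then $g(\eta)=(2+o(1))b^2/(\lambda n)$.
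\end{lemma}

\begin{proof}
The vector $a=(X^\top)^\dagger Fx$ satisfies $X^\top a=P_XFx$ and $\norm{a}\le\norm{P_XFx}/\mu_{\min}(X)$. Since $\yaug=y-\inner{a}{Y}$ and $F$ is label-invariant,
\[
\E\yaug=\inner{Fx}{\beta}-\inner{P_XFx}{\beta}=b,\qquad
\tau^2\le2\sigma^2+2\sigma^2\norm{a}^2\le2\kappa\sigma^2.
\]
By \eqref{eq:orth}, $\inner{z}{\hat\beta_t-\beta}=-b$ for every value of the noise. Hence
\[
\norm{\hat\beta_t-\beta}^2-\norm{\hat\beta_t-\beta+\eta\yaug z}^2=2\eta b\,\yaug-\eta^2s\,(\yaug)^2,
\]
whose expectation is $2\eta b^2-\eta^2s(b^2+\tau^2)=g(\eta)$. For the last claim, \eqref{eq:H} gives $\eta s\to0$ and $\eta\tau^2s\le2\eta\lambda n\,b^2/\log n=o(1)\,b^2$. Thus $g(\eta)=(2+o(1))\eta b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=1/(t+s)$. By \eqref{eq:orth},
\[
(X^\top X+zz^\top+tI)(\hat\beta_t+\eta\yaug z)=X^\top Y+\eta(t+s)\yaug z=X^\top Y+\yaug z.
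\]
So $\hat\beta^F_t=\hat\beta_t+\eta\yaug z$, and Lemma~\ref{lem:step} gives $\Delta_t+D_t=g(\eta)$, which is \eqref{eq:exact}. The bounds $\tau^2\le2\kappa\sigma^2$ and $\eta\le1/t$ give \eqref{eq:lower}. For either penalty, $s=o(n)$ implies $\eta\lambda n\to1$, which gives \eqref{eq:rate}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:cost} and Corollary~\ref{cor:printed}}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $d_j\ge0$ be the eigenvalues of $X^\top X$, and let $c_j$ be the coordinates of $\beta$ in a corresponding orthonormal eigenbasis. For every $t>0$ we have $\hat\beta_t-\beta=(X^\top X+tI)^{-1}(X^\top\varepsilon-t\beta)$, so
\[
e(\hat\beta_t)=\sum_j\frac{t^2c_j^2+\sigma^2d_j}{(d_j+t)^2}.
\]
By the mean value theorem, there is $\xi\in(n\lambda,(n+1)\lambda)$ with
\begin{equation}\label{eq:mvt}
D_{(n+1)\lambda}=2\lambda\sum_j\frac{d_j(\xi c_j^2-\sigma^2)}{(d_j+\xi)^3}.
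\end{equation}
Since $\sum_jd_j\le n\gamma^2$ and $\sum_jd_jc_j^2=\norm{X\beta}^2$, this lies between $-2\lambda\sigma^2n\gamma^2/\xi^3$ and $2\lambda\norm{X\beta}^2/\xi^2$. Now use $\xi\ge n\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Part (i) is \eqref{eq:rate} with $D_{n\lambda}=0$.

For (ii), take the $o(1)$ term in \eqref{eq:P2} to be the one in \eqref{eq:rate}. The middle expression of \eqref{eq:P2} is then $-D_t$, and Proposition~\ref{prop:cost} gives the upper bound. If \eqref{eq:iff} holds, absorb $\max(D_t,0)$ into the $o(1)$ term as well. The middle expression becomes $\max(-D_t,0)$, which satisfies both bounds. Conversely, the lower bound in \eqref{eq:P2} and \eqref{eq:rate} give $D_t\le o(1)\,b^2/(\lambda n)$, which is \eqref{eq:iff}. The sufficient condition follows from the upper bound in Proposition~\ref{prop:cost}.

For (iii), the improvement is $g(\eta_0)$ by Lemma~\ref{lem:step} with $t=n\lambda$. We have
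\begin{equation}\label{eq:eta0}
\eta_0(2-\eta_0s)=\frac{2\lambda(n+1)-(1-2\lambda)s}{\lambda^2(n+1+s)^2}
\qquad\text{and}\qquad
\eta_0^2\tau^2s\le\frac{2\kappa\sigma^2s}{\lambda^2(n+1)^2},
\end{equation}
which gives \eqref{eq:P1}. Under \eqref{eq:H} we have $\eta_0\lambda n\to1$, so the lemma also gives \eqref{eq:P2}.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:false}}\label{app:false}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
For (i), let $n\ge2$ and let $u_1,\dots,u_{n+2}$ be the standard basis. With $B^2=2(1+1/\lambda)^3$, set
\[
x_1=u_1,\qquad x_k=u_k+u_{n+2}\quad(2\le k\le n),\qquad\beta=u_1+u_{n+1}+Bu_{n+2}.
\]
Let $F$ exchange coordinates $1$ and $n+1$. Then $F^\top\beta=\beta$, so $F$ is label-invariant. For $x=x_1$ we get $P_XFx=0$, $z=u_{n+1}$ and $\yaug=y$. Thus $s=b=\kappa=1$ and $\tau=\sigma$, and \eqref{eq:H} holds for large $n$. At $t=(n+1)\lambda$, the right sides of \eqref{eq:P1} and \eqref{eq:exact} are both $2/(\lambda n)+O(n^{-2})$.

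The matrix $XX^\top$ is block diagonal with blocks $1$ and $I_{n-1}+\mathbf{1}\mathbf{1}^\top$. So the nonzero eigenvalues of $X^\top X$ are $n$, once, and $1$, with multiplicity $n-1$. An eigenvector for $n$ is $q=x_2+\dots+x_n$, and $\inner{q}{\beta}^2/\norm{q}^2=B^2(n-1)/n$. As $\xi=n\lambda+O(1)$, this eigenvalue contributes
\[
\frac{2\lambda^2B^2}{(1+\lambda)^3n}+O(n^{-2})=\frac{4}{\lambda n}+O(n^{-2})
\]
to \eqref{eq:mvt}. The others contribute at most $2\lambda(\xi\norm{\beta}^2+n\sigma^2)/\xi^3=O(n^{-2})$ in absolute value. By \eqref{eq:exact}, $\Delta_t=2/(\lambda n)-4/(\lambda n)+O(n^{-2})$, as claimed.

For (ii), take either penalty and let $\eta=1/(t+s)$. The assumed bounds on $s$ give
\[
\eta\le\frac{1}{n\lambda+s}<\eta_0\le\frac1s.
\]
Since $\sigma=0$, we have $\tau=0$, so $g$ is strictly increasing on $[0,1/s]$. Also $D_t\ge0$, by \eqref{eq:mvt} or because $D_{n\lambda}=0$. Therefore $\Delta_t\le g(\eta)<g(\eta_0)$. By \eqref{eq:eta0}, $g(\eta_0)$ is the right side of \eqref{eq:P1}.
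\end{proof}

\end{document}
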